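# Sharp Robustness Margins for Variational Autoencoders under Attacks on the Mean and Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much robustness the encoder noise of a Variational Autoencoder (VAE) guarantees when an attack moves both the mean and the covariance of the encoding. The margin of Camuto et al. (2021) holds to first order and keeps the variance fixed. We remove both restrictions. If the clean input is reconstructed within radius $r$ with probability $p>1/2$, then $r$-robustness survives every perturbation that moves the encoding by less than $\frac12\Phi^{-1}(p)^2$ in Kullback–Leibler divergence. This holds for any Gaussian encoder, decoder and latent dimension, with no error term. Conversely, for every encoder, a perturbation that reaches $\Phi^{-1}(3/4)^{-2}\approx2.2$ times this divergence defeats some decoder with the same $p$. Both constants are optimal. As a consequence, we obtain the exact worst-case margin of Lipschitz encoders with a variance floor.

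## 1 Introduction

Variational Autoencoders (VAEs) (Kingma and Welling, 2014; Rezende et al., 2014) encode each input as a distribution, and the resulting noise offers some protection against adversarial attacks. Camuto et al. (2021) quantified this through $r$-robustness, which asks that an attacked reconstruction lie within distance $r$ of the clean one with probability above one half. Their main theorem gives a margin in input space within which this criterion holds.

That theorem linearizes the encoder mean and does not let the attack reach the encoder variance. The second restriction is the harder one to remove. With a fixed variance, the worst-case decoder fails on a half-space, and the analysis is one-dimensional. Once the variance moves, the half-space becomes a quadric whose shape depends on the perturbation in every latent coordinate. Later certificates handle a moving variance by constraining the decoder (Barrett et al., 2022) or by requiring isotropic noise (Súkeník et al., 2022). Is there a simple certificate that needs neither assumption, and how close to optimal can it be?

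We show that one number, the Kullback–Leibler (KL) divergence of the attacked encoding from the clean one, answers both questions. Among all attacks with a given divergence, a pure shift of the mean is the most dangerous for $r$-robustness. The half-space formula therefore extends to all Gaussian encoders with no loss in the constant. We also show that no attack is much less dangerous than its divergence suggests, so the certificate is nearly optimal for each individual encoder.

In summary, we prove a sharp two-sided inequality for pairs of Gaussians and use it to characterize the $r$-robustness margin. We extend the certificate to stricter confidence levels. Finally, we show that if the encoder mean and standard deviation have Lipschitz constants $L_\mu$ and $L_\sigma$, and all standard deviations are at least $\underline\sigma$, then the worst-case margin is exactly
$$\frac{\underline\sigma\,\Phi^{-1}(p)}{\sqrt{L_\mu^2+2L_\sigma^2}}.$$

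## 2 Background

### 2.1 Variational Autoencoders

The encoder maps an input $x$ in a Euclidean space $\mathcal X$ to a Gaussian $q_x=\mathcal N(\mu(x),\Sigma(x))$ on $\mathbb R^d$, with $\Sigma(x)$ positive definite. It is *diagonal* if $\Sigma(x)=\operatorname{diag}(\sigma(x)^2)$. The decoder is a Borel map $g:\mathbb R^d\to\mathcal X$. We assume no other regularity unless we say so.

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $P(h)=\int h\,dP$ and
$$\kappa=\Phi^{-1}(3/4)\approx0.6745 .$$

### 2.2 Certificates for VAEs

Fix $x$ and $r>0$. The latents that give an acceptable reconstruction form the set
$$A=\{z:\|g(z)-g(\mu(x))\|_2\le r\}.$$
Let $p=q_x(A)>1/2$. For a diagonal encoder whose variance is held at its clean value, Camuto et al. (2021) bound the margin from below by
$$\frac{(\min_i\sigma_i(x))\,\Phi^{-1}(p)}{\|J_\mu(x)\|_F}+\mathcal O(\varepsilon),\tag{1}$$
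where $J_\mu$ is the Jacobian of $\mu$ and $\mathcal O(\varepsilon)$ is a linearization error.

Barrett et al. (2022) let the variance move. They apply Markov and chi-square tail bounds to VAEs whose encoder and decoder are both Lipschitz. Khan and Storkey (2023) use the Jacobians of $\mu$ and $\sigma$ to design attacks and robustness scores.

### 2.3 Randomized Smoothing and Gaussian Inequalities

The latent-space step in (1) is the Neyman–Pearson argument of Cohen et al. (2019), which is exact for any fixed covariance (Eiras et al., 2022). For input-dependent isotropic noise, Súkeník et al. (2022) express the exact certificate through noncentral chi-square distributions. Certificates based on divergences (Li et al., 2019; Dvijotham et al., 2020; Hayes, 2020) allow arbitrary noise, but their KL version is loose even for a shift of the mean.

Bounds of the form $\Phi(\pm\sqrt{2\,\mathrm{KL}})$ are known for the tails of particular one-parameter families, such as the binomial and gamma families (Zubkov and Serov, 2013; Harremoës, 2016). Székely and Bakirov (2003) solve extremal problems for positive Gaussian quadratic forms of given mean. Devroye et al. (2018) determine the total variation distance between Gaussians of equal mean up to constants. To our knowledge, neither half of Theorem 2 below was known for general pairs of Gaussians.

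## 3 Robustness of VAEs to Attacks on the Whole Encoder

### 3.1 A Margin with Moving Variance

We let the perturbation $\delta$ act on both parameters of the encoder.

**Definition 3.1.** A VAE is *$r$-robust* to $\delta$ at $x$ if $q_{x+\delta}(A)>1/2$. Its *margin* and its *KL radius* at level $t>0$ are
$$R^r_{\mathcal X}(x)=\inf\{\|\delta\|_2:\ q_{x+\delta}(A)\le\tfrac12\},\qquad
\rho_x(t)=\inf\{\|\delta\|_2:\ 2\,\mathrm{KL}(q_{x+\delta}\|q_x)\ge t^2\},$$
with $\inf\emptyset=\infty$.

The KL radius depends only on the encoder, and the divergence is explicit. An invertible affine map takes any two non-degenerate Gaussians to
$$P=\mathcal N(0,I),\qquad Q=\mathcal N(\xi,\operatorname{diag}(s_i^2)),\quad s_i>0.\tag{2}$$
The divergence $D=\mathrm{KL}(Q\|P)$ then satisfies
$$2D=\sum_i\big[\xi_i^2+\psi(s_i)\big],\qquad\psi(s)=s^2-1-2\log s.\tag{3}$$
For a diagonal encoder with $P=q_x$ and $Q=q_{x+\delta}$, we have $\xi_i=(\mu_i(x+\delta)-\mu_i(x))/\sigma_i(x)$ and $s_i=\sigma_i(x+\delta)/\sigma_i(x)$.

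### 3.2 Characterizing the Margin by the KL Radius

Our main result places the worst-case margin of every encoder between two of its KL radii.

**Theorem 1.** *Fix a Gaussian encoder, an input $x$, a radius $r>0$ and $p\in(1/2,1)$. Let $a=\Phi^{-1}(p)$.*

*(i) Every decoder with $q_x(A)\ge p$ satisfies*
$$R^r_{\mathcal X}(x)\ \ge\ \rho_x(a).$$

*(ii) The infimum of $R^r_{\mathcal X}(x)$ over decoders with $q_x(A)=p$ is at most $\rho_x(a/\kappa)$.*

*(iii) Both constants are optimal. In general, (i) fails with $\rho_x(Ca)$ for any constant $C>1$, and (ii) fails with $\rho_x(Ca)$ for any constant $C<1/\kappa\approx1.483$.*

The proof is in Appendix C. It rests on the following statement about the latent space.

**Theorem 2.** *Let $P,Q$ be non-degenerate Gaussians on $\mathbb R^d$, let $D=\mathrm{KL}(Q\|P)$, and let $a>0$.*

*(i) If $\sqrt{2D}<a$, then every Borel $h:\mathbb R^d\to[0,1]$ with $P(h)\ge\Phi(a)$ has $Q(h)>1/2$.*

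*(ii) If $\kappa\sqrt{2D}\ge a$, then some Borel set $B$ has $P(B)=\Phi(a)$ and $Q(B)\le1/2$.*

*In particular,*
$$\kappa\sqrt{2D}\ \le\ \sup_{B:\,Q(B)\le1/2}\Phi^{-1}(P(B))\ \le\ \sqrt{2D}.$$

For a fixed covariance, part (i) follows from the Lipschitz continuity of $\Phi^{-1}(Q(h))$ in the mean of $Q$ (Salman et al., 2019). No such property holds uniformly in $h$ for the variance. For an interval $[-t,t]$, the derivative of this probit with respect to the scale is unbounded as $t\to\infty$.

Instead, Appendix A extends the square root of the cumulant generating function of the log-likelihood ratio to a holomorphic self-map of the upper half-plane. This map is linear for a shift of the mean, and the Schwarz–Pick lemma shows that the linear case is extremal. For part (ii), Appendix B proves that the one-dimensional likelihood-ratio test is convex in probit coordinates. This lets us combine coordinates without further loss.

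### 3.3 Stricter Robustness Criteria

One may ask for an acceptable reconstruction with a probability $m$ larger than one half. In the coordinates (2), put
$$V=\sum_i\Big[\xi_i^2s_i^2+\tfrac12(s_i^2-1)^2\Big],\qquad\Lambda=\max\{1,s_1^2,\dots,s_d^2\}.$$

**Theorem 3.** *Let $P,Q,D,a$ be as in Theorem 2, let $m\in[1/2,1)$, and let $b=\Phi^{-1}(m)$. If*
$$2D+2b\sqrt V+\Lambda b^2<a^2,\tag{4}$$
*then every Borel $h:\mathbb R^d\to[0,1]$ with $P(h)\ge\Phi(a)$ has $Q(h)>m$.*

The proof is in Appendix A, and $m=1/2$ gives Theorem 2(i). For equal covariances, (4) becomes the exact condition $\sqrt{2D}+b<a$.

Since $h$ need not be an indicator, the theorem also covers the two-sample criterion used by Barrett et al. (2022). For that criterion, take $h(z)=q_x(\{z':\|g(z)-g(z')\|_2\le r\})$.

## 4 Evaluating the Bounds

### 4.1 Comparison with Earlier Certificates

**The first-order margin.** If a diagonal encoder is differentiable at $x$, then (3) gives $2D=\delta^\top G\delta+o(\|\delta\|_2^2)$, where
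$$G=J_\mu^\top\Sigma^{-1}J_\mu+2J_\sigma^\top\Sigma^{-1}J_\sigma .$$
When $G\neq0$, it follows that $\rho_x(a)\sim a/\sqrt{\lambda_{\max}(G)}$ as $a\to0$. Setting $J_\sigma=0$ and bounding $\lambda_{\max}(G)$ by $\|J_\mu\|_F^2/\min_i\sigma_i^2$ recovers (1).

**The general KL certificate.** For arbitrary distributions, the data-processing inequality certifies $\delta$ when $2D<-\log(4p(1-p))$. The inequality $4\Phi(a)\Phi(-a)\ge e^{-2a^2/\pi}$ (Pólya, 1949) shows that our budget $a^2$ is at least $\pi/2$ times as large. The ratio tends to $2$ as $p\to1$.

| Threshold on $2D$ | $p=0.6$ | $p=0.9$ | $p=0.99$ | $p=0.999$ |
|---|---|---|---|---|
| Certified by data processing | 0.041 | 1.02 | 3.23 | 5.52 |
| Certified by Theorem 2(i) | 0.064 | 1.64 | 5.41 | 9.55 |
| Some decoder fails, by Theorem 2(ii) | 0.141 | 3.61 | 11.90 | 20.99 |

**Certificates that use more information.** For one given pair of Gaussians, the Neyman–Pearson lemma is exact and cannot be improved. Theorem 2 gives the best and worst values of that certificate over all pairs, in terms of $\sqrt{2D}$ and with sharp constants. The bounds of Barrett et al. (2022) use a Lipschitz constant of the decoder in place of $p$. They can be larger than ours when that constant is small, and they become vacuous as it grows.

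### 4.2 Applying the Certificate

Theorem 1(i) needs only a lower bound on $p$, which can be obtained with high confidence by sampling at the clean input. For a diagonal encoder, (3) is a sum of convex functions of single variables. Given interval bounds on $\mu$ and $\sigma$ over a ball of perturbations, its maximum over these intervals is therefore found in $O(d)$ operations by checking endpoints. If this maximum is below $\Phi^{-1}(p)^2$, the whole ball is certified.

## 5 Robustness of Lipschitz VAEs

Camuto et al. (2021) observed that adding an offset to $\sigma$ improves robustness, and Barrett et al. (2022) showed how to enforce Lipschitz constants during training. When both are imposed on the encoder, we can compute the worst-case margin exactly.

**Theorem 4.** *Fix $\underline\sigma>0$, $p\in(1/2,1)$, and $L_\mu,L_\sigma\ge0$, not both zero. Suppose a diagonal encoder satisfies, for all $\delta$,*
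$$\min_i\sigma_i(x+\delta)\ge\underline\sigma,\quad\|\mu(x+\delta)-\mu(x)\|_2\le L_\mu\|\delta\|_2,\quad\|\sigma(x+\delta)-\sigma(x)\|_2\le L_\sigma\|\delta\|_2.$$
*Then every decoder with $q_x(A)\ge p$ has*
$$R^r_{\mathcal X}(x)\ \ge\ \frac{\underline\sigma\,\Phi^{-1}(p)}{\sqrt{L_\mu^2+2L_\sigma^2}}.\tag{5}$$
*For every choice of the parameters, the right-hand side equals the infimum of $R^r_{\mathcal X}(x)$ over all such VAEs, of all latent dimensions.*

The proof is in Appendix D. If the hypotheses hold only on a ball around $x$, the same proof certifies the smaller of (5) and the radius of that ball.

The extremal encoders have a linear mean with $\|J_\mu\|_F=L_\mu$, and their variance increases slightly in many coordinates. If (1) is applied to them while the variance is under attack, it overstates the worst-case margin by a factor tending to $\sqrt{1+2L_\sigma^2/L_\mu^2}$. This factor can be arbitrarily large.

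## 6 Conclusion

We have shown that the $r$-robustness guaranteed by a Gaussian encoder is governed by the KL divergence of the attacked encoding from the clean one. The resulting margin covers attacks on the full covariance and has no approximation error. It is matched by a converse for every encoder, and both constants are optimal. For Lipschitz encoders with a variance floor, it gives the exact worst case. Our results are theoretical, and we have not measured these margins on trained networks.

---

# Appendix

## A The Certificate

### A.1 Comparing a Quadratic Polynomial with a Gaussian

After a rotation, any centered, non-constant polynomial of degree at most two in a Gaussian vector has the form
$$X=\sum_j\Big[\frac{\lambda_j}2(Z_j^2-1)+\beta_jZ_j\Big],$$
with independent standard normals $Z_j$. Its cumulant generating function is $K=\sum_jK_j$, where
$$K_j(\zeta)=-\frac12\log(1-\lambda_j\zeta)-\frac{\lambda_j\zeta}2+\frac{\beta_j^2\zeta^2}{2(1-\lambda_j\zeta)}.$$
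With the principal logarithm, $K$ is holomorphic away from the real points at which some $\lambda_j\zeta\ge1$. These are exactly the real points at which $\mathbb Ee^{\zeta X}=\infty$.

The first two terms of $K_j$ sum to $\frac12\int_0^{\lambda_j}\frac{t\zeta^2}{1-t\zeta}\,dt$. Hence
$$K(\zeta)=\int\frac{\zeta^2}{1-t\zeta}\,\omega(dt)\tag{A.1}$$
for a positive measure $\omega$ of mass $\frac12\operatorname{Var}X$, supported in the convex hull of $0$ and the $\lambda_j$. For real $c<0$ with $\mathbb Ee^{cX}<\infty$, this gives $K(c)>0$ and $K'(c)<0$. For such $c$ define
$$F(c)=-\sqrt{2K(c)},$$
so that $F(c)<0$ and $F'(c)>0$.

**Lemma A.1.** *For every such $c$, with $X_+=\max(X,0)$,*
$$\mathbb E\big[X_+e^{cX}\big]\le F'(c)\,\mathbb E\big[Z_+e^{F(c)Z}\big].$$

The signed root $F$ and the path of steepest descent used below are standard in saddlepoint analysis (Daniels, 1954; Lugannani and Rice, 1980; see Bondesson, 1992, for gamma convolutions). Up to a rotation and a sign, $K$ is a Rogers function and the path is its spine, in the terminology of Kwaśnicki (2019). He also deforms contours to the spine and integrates by parts along it. We prove the properties that we need.

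*Proof.* Let $\mathbb H$ be the open upper half-plane.

**Step 1: $F$ extends to a self-map of $\mathbb H$.** For $\zeta\in\mathbb H$, (A.1) gives
$$\operatorname{Im}\frac{K(\zeta)}\zeta=\int\frac{\operatorname{Im}\zeta}{|1-t\zeta|^2}\,\omega(dt)>0.\tag{A.2}$$
Thus $K(\zeta)\notin[0,\infty)$, and $2K$ has a holomorphic square root $F:\mathbb H\to\mathbb H$. Near $c$ it agrees with the holomorphic continuation of $-\sqrt{2K}$, because that continuation has a positive derivative at $c$ and so maps $c+i\epsilon$ into $\mathbb H$ for small $\epsilon>0$.

The Schwarz–Pick lemma states that for all $\zeta,\zeta'\in\mathbb H$,
$$\frac{|F(\zeta)-F(\zeta')|^2}{\operatorname{Im}F(\zeta)\operatorname{Im}F(\zeta')}\le\frac{|\zeta-\zeta'|^2}{\operatorname{Im}\zeta\operatorname{Im}\zeta'}.$$
Taking $\zeta'=c+i\epsilon$ and $\epsilon\downarrow0$ gives Julia's inequality,
$$\frac{\operatorname{Im}\zeta}{|\zeta-c|^2}\le F'(c)\,\frac{\operatorname{Im}F(\zeta)}{|F(\zeta)-F(c)|^2}.\tag{A.3}$$

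**Step 2: the path on which $K$ is real.** Write $\zeta=\varrho e^{i\theta}$ with $0<\theta<\pi$. Then $\operatorname{Im}K(\zeta)=\varrho\sin\theta\cdot N(\varrho,\theta)$, where
$$N=\int\frac{2\varrho\cos\theta-t\varrho^2}{|1-t\zeta|^2}\,\omega(dt),\qquad\partial_\theta N=-2\varrho\sin\theta\int\frac{\omega(dt)}{|1-t\zeta|^4}<0.$$
Fix $\varrho$. Each nonzero $K_j$ has a positive imaginary part for small $\theta$:

- If $\lambda_j\varrho<1$, this holds because $K_j'(\varrho)>0$.
- If $\lambda_j\varrho>1$, then $\operatorname{Im}K_j\to\pi/2$ as $\theta\to0$.
- If $\lambda_j\varrho=1$, the imaginary part of the first two terms tends to $\pi/4$, and that of the third is nonnegative for $\theta\le\pi/3$.

So $N>0$ near $\theta=0$. Applying this to $-X$ shows that $N<0$ near $\theta=\pi$. Hence $N(\varrho,\cdot)$ has a unique zero $\theta(\varrho)$, which is smooth in $\varrho$ by the implicit function theorem. Put $\gamma(\varrho)=\varrho e^{i\theta(\varrho)}$.

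The function $K(\gamma(\varrho))$ is real, is negative by Step 1, and tends to $0$ as $\varrho\to0$. Its derivative never vanishes, since $|\gamma'|\ge1$ and $\partial_\theta\operatorname{Im}K\ne0$ on $\gamma$, which forces $K'\neq0$ there. Therefore
$$K(\gamma(\varrho))=-w(\varrho)^2/2,\qquad F(\gamma(\varrho))=iw(\varrho),$$
where $w$ is positive, smooth and increasing.

On the circular arc from $i\varrho$ to $\gamma(\varrho)$ we have $\operatorname{Re}\zeta\cdot\operatorname{Im}K\le0$, by the monotonicity of $N$. Inequality (A.2) says that $\operatorname{Re}\zeta\operatorname{Im}K>\operatorname{Im}\zeta\operatorname{Re}K$. Thus $\operatorname{Re}K<0$ on this arc.

**Step 3: moving the contour.** Since $c<0$, Fourier inversion gives $y_+e^{cy}=\frac1{2\pi}\int_{\mathbb R}e^{ity}(it-c)^{-2}\,dt$ for all real $y$. By Fubini's theorem and conjugate symmetry,
$$\mathbb E\big[X_+e^{cX}\big]=\frac1\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{K(\zeta)}}{(\zeta-c)^2}\,d\zeta.$$
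The integral over the arc of Step 2 has modulus at most $\pi\varrho/(\varrho-|c|)^2$, which vanishes as $\varrho\to0$ and as $\varrho\to\infty$. By Cauchy's theorem in $\mathbb H$, we may replace the imaginary half-axis by $\gamma$.

Let
$$J(\varrho)=\operatorname{Im}\frac{-1}{\gamma(\varrho)-c}=\frac{\operatorname{Im}\gamma(\varrho)}{|\gamma(\varrho)-c|^2}.$$
This tends to $0$ at both ends, so integration by parts gives
$$\mathbb E\big[X_+e^{cX}\big]=\frac1\pi\int_0^\infty e^{-w^2/2}J'\,d\varrho=\frac1\pi\int_0^\infty J\,we^{-w^2/2}\,w'\,d\varrho.\tag{A.4}$$
By (A.3), $J\le F'(c)\,w/(w^2+F(c)^2)$. Changing variables, and enlarging the range of $w$ to $(0,\infty)$ if necessary, we obtain
$$\mathbb E\big[X_+e^{cX}\big]\le F'(c)\cdot\frac1\pi\int_0^\infty\frac{w^2e^{-w^2/2}}{w^2+F(c)^2}\,dw.$$
Finally, apply (A.4) to $Z$ at the point $F(c)$. In that case $\gamma(\varrho)=i\varrho$ and $w=\varrho$, so the last factor equals $\mathbb E[Z_+e^{F(c)Z}]$. ∎

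### A.2 Proof of Theorem 3 and Theorem 2(i)

The case $P=Q$ is immediate, so assume $P\ne Q$ and use the coordinates (2). Let $\ell=\log(dQ/dP)$, and let $P_u$ be the probability measure proportional to $e^{u\ell}P$. It is Gaussian with precisions $1-u+u/s_i^2$, for $u$ in a maximal interval $[1,u^*)$. Put
$$a_u=\sqrt{2\,\mathrm{KL}(P_u\|P)},\qquad b_u=\sqrt{2\,\mathrm{KL}(P_u\|Q)}.$$

**Step 1: choosing $u$.** We have $b_1=0$. As $u\to u^*$, either some precision tends to $0$ or $\infty$, or all $s_i=1$ and the mean $u\xi$ diverges. In each case $b_u\to\infty$. By continuity we can fix $u\geq1$ with $b_u=b$.

**Step 2: a linear bound on $Q(h)$.** Take expectations under $P_u$, and let $X=\ell-\mathbb E\ell$. This has the form considered in Section A.1. With $c_0=-u$ and $c_1=1-u\le0$,
$$\frac{dP}{dP_u}=e^{c_0X-K(c_0)},\qquad\frac{dQ}{dP_u}=e^{c_1X-K(c_1)}.$$
Taking expected logarithms shows that $K(c_0)=a_u^2/2$ and $K(c_1)=b^2/2$. Since $0\le1-h\le1$, Lemma A.1 gives
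$$\begin{aligned}
e^{b^2/2}Q(1-h)-e^{a_u^2/2}P(1-h)&=\mathbb E\big[(1-h)(e^{c_1X}-e^{c_0X})\big]\\
&\le\int_{c_0}^{c_1}\mathbb E\big[X_+e^{cX}\big]\,dc\\
&\le\int_{-a_u}^{-b}\mathbb E\big[Z_+e^{tZ}\big]\,dt\\
&=e^{b^2/2}\Phi(-b)-e^{a_u^2/2}\Phi(-a_u).
\end{aligned}$$
Rearranging,
$$Q(h)-m\ \ge\ e^{(a_u^2-b^2)/2}\,\big(P(h)-\Phi(a_u)\big).$$
It therefore suffices to show that $a_u<a$. If $b=0$, then $u=1$ and $a_u^2=2D<a^2$. This proves Theorem 2(i).

**Step 3: bounding $a_u$ when $b>0$.** Under $Q$, the variable $\ell-D$ has the form of Section A.1 with $\lambda_i=s_i^2-1$ and $\beta_i=\xi_is_i$. Its variance is $V>0$. For $t>0$ with $(\Lambda-1)t<1$, Jensen's inequality and (A.1) give
$$t\,P_u(\ell-D)\le\mathrm{KL}(P_u\|Q)+\log Q\big(e^{t(\ell-D)}\big)\le\frac{b^2}2+\frac{Vt^2}{2(1-(\Lambda-1)t)}.$$
Choosing $1/t=\Lambda-1+\sqrt V/b$ yields $P_u(\ell-D)\le b\sqrt V+(\Lambda-1)b^2/2$. Hence
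$$a_u^2=b^2+2P_u(\ell)\le2D+2b\sqrt V+\Lambda b^2<a^2.\qquad∎$$

## B The Worst-Case Decoder

### B.1 Two Properties of the Folded Normal Distribution

For $n\ge0$ and $w\in\mathbb R$, define $y=y_n(w)>0$ by $\Pr(|Z+n|\le y)=\Phi(w)$. Put
$$f=f_n(w)=y^2-1-n^2,\qquad v=v_n(w)=\frac1{\varphi(w)}\int_w^\infty f\varphi=-\frac1{\varphi(w)}\int_{-\infty}^wf\varphi .$$
The two expressions for $v$ agree because $f(Z)$ has mean zero. The function $v$ solves Stein's equation $v'=wv-f$.

**Lemma B.1.** *For every $n\ge0$, the function $v_n$ is positive and convex.*

*Proof.* Integrating $Z^2-1+2nZ$ over $\{|Z+n|>y\}$ gives
$$v\,\varphi(w)=(y+n)\varphi(y-n)+(y-n)\varphi(y+n).\tag{B.1}$$
Also $y'=\varphi(w)/(\varphi(y-n)+\varphi(y+n))$. With $T=\tanh(ny)$, it follows that
$$vf'=\tau:=2y^2+2nyT.\tag{B.2}$$
In particular $v>0$. Let $\alpha=v'$, so that
$$\alpha=wv-f,\qquad\alpha'=v+w\alpha-f',\qquad\alpha''=2\alpha+w\alpha'-f''.\tag{B.3}$$
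We must show that $\alpha'\ge0$.

**Step 1: $\alpha<1$.** Put $k=y-n$ and $l=y+n>0$. Then $\Phi(-w)=\Phi(-k)+\Phi(-l)$, so $w<k$. The claim is that $wv<kl$, which is clear if $w\le0\le k$.

Otherwise $wk>0$. By (B.1), the claim is then $\chi(k)+\chi(l)<\chi(w)$, where $\chi(t)=\varphi(t)/t$. For $t>0$, the ratio
$$\frac{\Phi(-t)}{\chi(t)}=\int_0^\infty e^{-s-s^2/(2t^2)}\,ds$$
is strictly increasing. Hence, for positive $t_0,t_1,t_2$,
$$\Phi(-t_0)=\Phi(-t_1)+\Phi(-t_2)\quad\Longrightarrow\quad\chi(t_0)>\chi(t_1)+\chi(t_2).$$
If $w>0$, apply this to $(w,k,l)$. If $k<0$, apply it to $(-k,-w,l)$ and use that $\chi$ is odd.

**Step 2: behavior at infinity.** As $w\to-\infty$ we have $f\to-(1+n^2)$, so $v\sim(1+n^2)/|w|$ and $\alpha\to0$. For $w\ge0$, the inequality $y>w+n$ gives $f\ge w^2-1+2nw$. Integrating gives $v\ge w+2n$, and therefore $\limsup_{w\to\infty}\alpha\ge1$.

**Step 3: critical points of $\alpha$.** Let
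$$\dot\tau=\frac{d\tau}{d(y^2)}=2+\frac{nT}y+n^2(1-T^2).$$
Differentiating (B.2) and multiplying by $v$ gives $v^2f''=(\dot\tau-\alpha)\tau$. By Step 1, this implies $f''>0$ everywhere.

At a zero of $\alpha'$, equations (B.2) and (B.3) give $\tau=v^2+\alpha(\alpha+f)$ and $\alpha''=2\alpha-f''$. Hence, at such a point,
$$-v^2\alpha''=\Pi(y,\alpha):=\tau\dot\tau-3\alpha\tau+2\alpha^2(\alpha+y^2-1-n^2).\tag{B.4}$$
We regard $\Pi$ as a function of two independent variables. Expanding it gives
$$\tfrac12\Pi=(1-\alpha)\big[(2-\alpha)y^2+3nyT+n^2(1+\alpha)-\alpha^2\big]-n^2(1-T^2)(1-\tau/2).\tag{B.5}$$
We claim that for $0<y_1<y_2$ and $0<\alpha_2\le\alpha_1<1$,
$$\Pi(y_2,\alpha_2)\le0\quad\Longrightarrow\quad\Pi(y_1,\alpha_1)<0.\tag{B.6}$$

For $0<\alpha<1$, the bracket in (B.5) exceeds $\tau/2-1$. So $\Pi(y_2,\alpha_2)\le0$ forces $\tau<2$ at $y_2$, and then (B.5) gives $\Pi(y_2,1)\le0$.

By (B.4), $\partial_\alpha\Pi$ is a convex quadratic in $\alpha$ that is negative at $0$. Thus $\Pi(y_2,\cdot)$ first decreases and then increases on $(0,\infty)$, and
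$$\Pi(y_2,\alpha_1)\le\max\{\Pi(y_2,\alpha_2),\Pi(y_2,1)\}\le0.$$
On $(0,y_2]$, the bracket in (B.5) is strictly increasing in $y$, while the subtracted term is a product of nonnegative nonincreasing functions. Hence $\Pi(y_1,\alpha_1)<\Pi(y_2,\alpha_1)$, which proves (B.6).

**Step 4: conclusion.** Suppose that $\{\alpha'<0\}$ is nonempty, and let $(w_1,w_2)$ be one of its components.

Steps 1 and 2 force $w_2<\infty$. At $w_2$ we have $\alpha'=0$ and $\alpha''\ge0$. So $\alpha(w_2)\ge f''(w_2)/2>0$ and $\Pi(y(w_2),\alpha(w_2))\le0$.

Since $\alpha(w_2)>0$ and $\alpha\to0$ at $-\infty$, we also have $w_1>-\infty$. At $w_1$ we have $\alpha'=0$ and $\alpha''\le0$, so $\Pi(y(w_1),\alpha(w_1))\ge0$. This contradicts (B.6). ∎

**Lemma B.2.** *Let $M(n)=y_n(0)$ be the median of $|Z+n|$. Then $\Psi(n)=M(n)^2-\kappa^2(1+n^2)$ is nonnegative and nondecreasing on $[0,\infty)$.*

*Proof.* We have $M(0)=\kappa$, and implicit differentiation gives $M'=\tanh(nM)$. Using $\tanh t\ge t/\sqrt{1+t^2}$ for $t\geq0$,
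$$\Psi'(n)=2M\tanh(nM)-2\kappa^2n\ \ge\ 2n\Big(\frac{M^2}{\sqrt{1+n^2M^2}}-\kappa^2\Big).$$
If $M^2\ge\kappa^2+\kappa^4n^2$, then $M^4\ge\kappa^4(1+n^2M^2)$. In other words,
$$\Psi(n)\ge-\kappa^2(1-\kappa^2)n^2\quad\Longrightarrow\quad\Psi'(n)\ge0.$$
The formula for $\Psi'$ shows that $\Psi(n)=o(n^2)$ as $n\to0$, so the premise holds strictly for small $n>0$. Suppose it first became an equality at some $n_0>0$. Then $\Psi'\ge0$ on $[0,n_0]$, so $\Psi(n_0)\ge0$, a contradiction. Hence $\Psi'\ge0$ everywhere, and $\Psi\ge\Psi(0)=0$. ∎

### B.2 One Latent Dimension

**Lemma B.3.** *Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\xi,s^2)$. There are Borel functions $U,W$ and constants $\eta\ge\kappa\sqrt{2\,\mathrm{KL}(Q\|P)}$ and $c\in\mathbb R$ such that $U$ is standard normal under $P$, $W$ is standard normal under $Q$, and $U\ge\eta+cW$ almost everywhere.*

*Proof.* If $s=1$, reflect so that $\xi\ge0$, and take $U=z$, $W=z-\xi$, $\eta=\xi$ and $c=1$.

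If $s\ne1$, translate by $\vartheta=\xi/(s^2-1)$, and reflect if necessary so that $\vartheta\ge0$. Then $P=N_0$ and $Q=N_{u_1}$, where
$$N_u=\mathcal N(\vartheta e^{2u},e^{2u}),\qquad u_1=\log s.$$
Under $N_u$ we can write $z=e^u(Z+n)$ with $n=n(u)=\vartheta e^u$. The derivative in $u$ of the log-density of $N_u$ is
$$e^{-2u}z^2-1-n(u)^2.\tag{B.7}$$

**Step 1: the functions $U$ and $W$.** Define $t_w$ by $Q(|z|\le t_w)=\Phi(w)$, and set
$$H(u,w)=\Phi^{-1}\big(N_u(|z|\le t_w)\big).$$
This function is smooth and increasing in $w$, with $H(u_1,w)=w$. By (B.7) and the definition of $v_n$,
$$\partial_uH=-v_{n(u)}(H).\tag{B.8}$$
Differentiating in $w$ and solving the resulting linear equation gives
$$\partial_wH(0,w)=\exp\int_0^{u_1}v_{n(u)}'\big(H(u,w)\big)\,du.$$
By Lemma B.1, the integrand is nondecreasing in $w$. Hence $\Gamma=\operatorname{sign}(u_1)H(0,\cdot)$ is convex.

For $z\ne0$, define $W(z)$ by $t_{W(z)}=|z|$, and let $U=\Gamma(W)$. These have the required laws by the probability integral transform. Convexity gives $U\ge\eta+cW$ with $\eta=\Gamma(0)$ and $c=\Gamma'(0)$.

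**Step 2: the bound on $\eta$.** Let $h(u)=H(u,0)$. By (B.8), $h(u)$ has the sign of $u_1-u$, so $\eta=|h(0)|$. Write $v$ and $f$ for $v_{n(u)}$ and $f_{n(u)}$, and put $n_1=n(u_1)$. Stein's equation, evaluated at $h=h(u)$ and at $0$, gives
$$h\,v(h)=[v'(h)-v'(0)]+[f(h)-f(0)].$$
Since $y_{n(u)}(h(u))=e^{-u}t_0$ and $t_0=e^{u_1}M(n_1)$,
$$f(h)-f(0)=e^{2(u_1-u)}M(n_1)^2-M(n(u))^2.$$
By (B.7),
$$\frac d{du}\mathrm{KL}(Q\|N_u)=1+n(u)^2-e^{2(u_1-u)}(1+n_1^2).$$
Combining these three identities with (B.8),
$$\frac d{du}\Big[\frac{h^2}2-\kappa^2\,\mathrm{KL}(Q\|N_u)\Big]=-\big[v'(h)-v'(0)\big]-\big[e^{2(u_1-u)}\Psi(n_1)-\Psi(n(u))\big].$$
By Lemmas B.1 and B.2, both brackets on the right are nonnegative for $u<u_1$ and nonpositive for $u>u_1$. The function being differentiated is therefore minimized at $u_1$, where it vanishes. Taking $u=0$ gives $\eta^2\ge2\kappa^2\,\mathrm{KL}(Q\|P)$. ∎

### B.3 Proof of Theorem 2(ii)

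In the coordinates (2), both $P$ and $Q$ are product measures. Apply Lemma B.3 to each coordinate to obtain $U_i,W_i,\eta_i,c_i$. The divergence is additive, so $\|\eta\|_2\ge\kappa\sqrt{2D}\ge a>0$. Put
$$U(z)=\frac1{\|\eta\|_2}\sum_i\eta_iU_i(z_i).$$
Under $P$, this is standard normal. Under $Q$, almost surely,
$$U\ge\|\eta\|_2+\frac1{\|\eta\|_2}\sum_i\eta_ic_iW_i(z_i),$$
and the last sum is a centered Gaussian. Hence $Q(U\ge a)\ge1/2$. The set $B=\{U<a\}$ has $P(B)=\Phi(a)$ and $Q(B)\le1/2$. ∎

## C The Margin in Input Space

*Proof of Theorem 1.* (i) If $\|\delta\|_2<\rho_x(a)$, then $2\,\mathrm{KL}(q_{x+\delta}\|q_x)<a^2$. Theorem 2(i) with $h=\mathbf 1_A$ gives $q_{x+\delta}(A)>1/2$.

(ii) Every Borel set $B$ is, up to one point, the set $A$ of some decoder. Indeed, let $g=0$ on $B\cup\{\mu(x)\}$, and let $g$ equal a fixed vector of norm $2r$ elsewhere.

Now take any $\delta$ with $2\,\mathrm{KL}(q_{x+\delta}\|q_x)\ge(a/\kappa)^2$. Theorem 2(ii) provides a decoder with $q_x(A)=p$ and $q_{x+\delta}(A)\le1/2$, whose margin is at most $\|\delta\|_2$. Taking the infimum over $\delta$ proves the claim.

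(iii) Let $\mathcal X=\mathbb R$, $d=1$ and $x=0$. For the encoder $q_\delta=\mathcal N(\delta,1)$ we have $\rho_0(t)=t$, and the set $A=(-\infty,a]$ gives a margin of exactly $a$. So (i) is sharp.

Next take $q_\delta=\mathcal N(0,s^2)$ with $s=1+|\delta|$. Since $\psi(s)\ge(s-1)^2$, we have $\rho_0(t)\le t$. By the Neyman–Pearson lemma, $[-\kappa s,\kappa s]$ has the largest $q_0$-probability among sets of $q_\delta$-probability at most $1/2$. A successful attack therefore needs
$$\Phi(a)\le2\Phi(\kappa s)-1<\Phi(\kappa s).$$
So every decoder with $q_0(A)=p$ has a margin of at least $a/\kappa-1$. For $C<1/\kappa$ and large $a$, this exceeds $Ca\ge\rho_0(Ca)$. So (ii) is sharp. ∎

## D The Margin of Lipschitz Encoders

*Proof of Theorem 4.* Let $a=\Phi^{-1}(p)$ and $L=\sqrt{L_\mu^2+2L_\sigma^2}$.

**The bound.** We have $\psi(1)=\psi'(1)=0$, and $\psi''(t)=2+2/t^2\le4/\min(1,s)^2$ for $t$ between $1$ and $s$. By Taylor's theorem,
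$$\psi(s_i)\le\frac{2(s_i-1)^2}{\min(1,s_i)^2}\le\frac{2\,(\sigma_i(x+\delta)-\sigma_i(x))^2}{\underline\sigma^2}.$$
Equation (3) now gives $2\,\mathrm{KL}(q_{x+\delta}\|q_x)\le L^2\|\delta\|_2^2/\underline\sigma^2$. Hence $\rho_x(a)\ge\underline\sigma a/L$, and Theorem 1(i) yields (5).

**Sharpness.** Let $\mathcal X=\mathbb R$ and $x=0$. Let $q_\delta$ have independent coordinates
$$z_0\sim\mathcal N(L_\mu\delta,\underline\sigma^2),\qquad z_i\sim\mathcal N\Big(0,\big(\underline\sigma+L_\sigma|\delta|/\sqrt k\big)^2\Big),\quad i=1,\dots,k.$$
This encoder satisfies the hypotheses. Consider the statistic
$$U_k=\frac1L\Big[\frac{L_\mu z_0}{\underline\sigma}+\frac{L_\sigma}{\sqrt k}\sum_{i=1}^k\Big(\frac{z_i^2}{\underline\sigma^2}-1\Big)\Big].$$
For fixed $\delta\ge0$, the central limit theorem shows that its law under $q_\delta$ converges to $\mathcal N(L\delta/\underline\sigma,1)$ as $k\to\infty$.

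Choose $a_k$ with $q_0(U_k\le a_k)=p$, so that $a_k\to a$. As in Appendix C, take a decoder whose set $A$ is $\{U_k\le a_k\}$, up to one point. For any $\delta>\underline\sigma a/L$,
$$q_\delta(A)\to\Phi(a-L\delta/\underline\sigma)<\tfrac12.$$
The margin is therefore at most $\delta$ for all large $k$. Since $\delta>\underline\sigma a/L$ was arbitrary, the infimum equals $\underline\sigma a/L$. ∎
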